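# Universal Martingale Priors for Discrete and Continuous Hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian hierarchical models are normally specified by passing latent parameters down a tree. Steinhardt and Ghahramani showed that, on a discrete tree, every such model is governed by countably many martingales. We show that the latent parameters need not be assumed, that the tree need not be discrete, and that one martingale is enough. A likelihood is consistent under relabelling and deletion of data if and only if it is generated by a Markov martingale in $[0,1]$ run along the branches. Siblings are conditionally independent except at countably many levels of bounded branching, where they are drawn without replacement from an urn. This gives an exact de Finetti theorem for Kingman's coalescent and Dirichlet diffusion trees, although their nodes have only two children. For $d$ discrete levels with at most $b$ children per node, the average error of assuming independent siblings is $O(1/(db))$, and this rate is optimal.

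## 1 Introduction

What do we commit to when we say that a tree underlies our data? At a minimum, the distribution of any subset of the data should depend only on the part of the tree that it spans. In practice we assume much more. We place latent parameters on the tree, let them evolve as a Markov process, and make different branches conditionally independent. This paper asks whether those further assumptions exclude anything.

The question arises for all the standard priors over trees. The nested Chinese restaurant process, or nCRP (Blei et al., 2010), and tree-structured stick breaking (Adams et al., 2010) have discrete levels and unboundedly many children per node. Kingman's coalescent (Kingman, 1982) and Dirichlet diffusion trees (Neal, 2003) have a continuum of levels and two children per node.

For discrete trees, Steinhardt and Ghahramani (2012, Theorem 2.3) proved that each datum can be taken to depend on the limit of a $[0,1]^{\mathbb N}$-valued martingale along its path. Their hypothesis, complete exchangeability, is that the model already has latent parameters whose distribution factors over the tree.

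Results that derive latent variables from symmetry come from the theory of exchangeability. Austin and Panchenko (2014) treat infinitely branching trees of finite depth, and Jung et al. (2021) extend this to finite directed acyclic graphs. Crane and Towsner (2018) treat finitely many equivalence relations, and handle finite branching by sampling without replacement. Aldous (1985, Section 13) considers an infinite tree with discrete levels, and the idea of describing invariant data by a Markov chain on the tree should be credited to that discussion. These results do not cover a continuum of levels. Nor do they give conditional independence at a binary node, where de Finetti's theorem is false: an exchangeable pair can be negatively correlated.

Our main contribution is a characterization of all consistent likelihoods, for an arbitrary set of real levels and arbitrary bounds on the branching (Theorem 2.2). It removes the factorization hypothesis of Steinhardt and Ghahramani and reduces their martingale to one coordinate. It also shows that conditional independence can fail at only countably many levels, which a prior with continuously distributed branching times avoids almost surely.

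A second contribution is a finite de Finetti theorem in which depth does the work of width (Proposition 3.1). The bound of Diaconis and Freedman (1980) gives an error of order $1/b$ at a node with $b$ possible children. Our bound tends to zero with the number of levels, even when $b=2$.

Section 2 describes the construction and states the main theorem, whose proof occupies Appendices A and B. Section 3 proves the error bounds. Section 4 treats joint models of trees and data, where the likelihood is defined only almost everywhere.

## 2 Model Description and Universality

Fix a Polish space $\mathbb X$, a nonempty set $L\subset\mathbb R$ of **levels**, and a **branching bound** $b:L\to\{2,3,\dots\}\cup\{\infty\}$.

A **hierarchy** $T$ on a finite nonempty set $I$ is a rooted tree with leaf set $I$. Each internal node $v$ has a level $t_v\in L$ and $k_v$ children, where $2\le k_v\le b(t_v)$. Levels increase strictly away from the root, and leaves have level $\infty$. We write $p(c)$ for the parent of $c$ and $T_c$ for the subtree rooted at $c$. For nonempty $J\subset I$, the hierarchy $T|J$ is the subtree spanned by $J$, with single-child nodes suppressed.

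### 2.1 Overview

A **likelihood** $P$ assigns a distribution $P_T$ on $\mathbb X^I$ to every hierarchy. It is **consistent** if it commutes with relabelling the leaves and the marginal of $P_T$ on $J$ is always $P_{T|J}$. No continuity or measurability in $T$ is assumed.

We will generate likelihoods by running a martingale down the tree. At each level we must distinguish the parameter that siblings share from the ones they receive on separating. We therefore use the index set $L^*=\{t,t^+:t\in L\}$, ordered by $t<t^+<t'$ whenever $t<t'$ in $L$.

### 2.2 Formal Description

A **martingale model** consists of a Markov martingale $(\theta_r)_{r\in L^*}$ with values in $[0,1]$ or $[0,1]^{\mathbb N}$, and a kernel $H$ from that space to $\mathbb X$. It is **scalar** if the values lie in $[0,1]$.

By Doob's theorem, $\theta_r$ has a limit $\theta_\infty$ along any nondecreasing cofinal sequence, and the limit almost surely does not depend on the sequence. Let $\mathcal F_r=\sigma(\theta_s:s\le r)$. For $r<s\le\infty$, let $G_{r,s}(\theta)$ be the conditional law of $\theta_s$ given $\theta_r=\theta$.

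Data on $T$ are generated as follows.

1. At the root $v$, draw $\theta_v$ from the law of $\theta_{t_v}$.
2. At an internal node $v$ of level $t$, draw $\eta_c\sim G_{t,t^+}(\theta_v)$ independently for each child $c$.
3. For each such child, independently draw $\theta_c\sim G_{t^+,t_c}(\eta_c)$.
4. At each leaf $i$, independently draw $X_i\sim H(\theta_i)$.

We call the resulting law $Q_T$.

The model is **$b$-compatible** if, for each $t$ with $b(t)<\infty$, almost surely
$$G_{t,t^+}(\theta_t)=\frac1{b(t)}\sum_{j=1}^{b(t)}\delta_{y_j}$$
for some $y_j$, not necessarily distinct. We view these as balls in an urn. They can be listed measurably by sorting them under a Borel embedding into $\mathbb R$. For such a model, let $R_T$ be the law obtained when step 2 draws from the urn *without replacement* at every level with $b(t)<\infty$.

Under either rule, every parameter has the marginal law of the corresponding $\theta_r$, so the versions chosen for the kernels do not matter.

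Expectations of a product $g=\prod_i g_i(X_i)$ are computed by passing messages toward the root. For a leaf $i$, and for a node $v$ of level $t$ with children $c$, put
$$w_i=Hg_i,\qquad u_c=G_{t^+,t_c}w_c,\qquad w_v(\theta)=\mathbb E\Big[\prod_c u_c(\eta_c)\,\Big|\,\theta_v=\theta\Big].\tag{1}$$
The expectation of $g$ is then $\mathbb E\,w_v(\theta_{t_v})$ at the root. With independent draws, $w_v=\prod_c G_{t,t^+}u_c$.

### 2.3 Examples

**Example 1:** Let $L=\{0,1,\dots\}$ and $b\equiv\infty$. Take $\theta_{n^+}=\theta_{n+1}\sim\mathrm{Beta}(\beta\theta_n,\beta(1-\theta_n))$ for a constant $\beta>0$, and let $H$ be Bernoulli. This is one coordinate of the deep hierarchical beta process of Steinhardt and Ghahramani.

**Example 2:** Let $L=(0,1)$ and $b\equiv2$. For a Brownian motion $W$ and the normal distribution function $\Phi$, take $\theta_t=\theta_{t^+}=\mathbb E[\Phi(W_1)\mid W_t]$ and $X=\Phi^{-1}(\theta_\infty)$. This is the usual likelihood for a diffusion tree.

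**Example 3:** Fix a level $t$ with $b=b(t)<\infty$, and numbers $a_1,\dots,a_b\in[-1,1]$ that sum to zero and are not all zero. Let $\theta_r=1/2$ for $r\le t$, and $\theta_r=(1+a_J)/2$ afterwards, with $J$ uniform. Put $X=2\theta_\infty-1$. Under $R$, two leaves that split at $t$ satisfy
$$\mathbb E[X_1X_2]=-\frac{\sum_j a_j^2}{b(b-1)}<0.$$
Under the law $Q$ of any martingale model, two leaves are conditionally i.i.d., so this expectation is nonnegative.

### 2.4 Characterization of the Likelihood

**Proposition 2.1.** *For every martingale model, $Q$ is consistent. If the model is $b$-compatible, then $R$ is consistent, and there is a countable set $L_0\subset\{t:b(t)<\infty\}$ such that $R_T=Q_T$ whenever $T$ has no node with level in $L_0$.*

*Proof.* Both rules commute with relabelling. If we delete a leaf with parent $v$, the remaining $\eta_c$ at $v$ form a smaller sample of the same kind. If only one remains, its law is $G_{t_v,t_v^+}(\theta_v)$, and the Markov property lets us suppress $v$. This proves consistency.

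In each coordinate, the increments $\theta_{t^+}-\theta_t$ are orthogonal, and their squared $L^2$ norms sum to at most 1. Hence $\theta_{t^+}=\theta_t$ almost surely for all but countably many $t$. At such a level all balls in the urn are equal, and the two rules agree. □

The laws $Q_T$ and $R_T$, and the messages viewed as elements of $L^2$, are Borel in the levels. Indeed, outside the countable set $L_0$, the recursion reads $w_v(\theta_t)=\prod_c\mathbb E[w_c(\theta_{t_c})\mid\mathcal F_t]$. The expression $\mathbb E[F\mid\mathcal F_t]$ is a contraction in $F$ and is continuous in $t$ outside a countable set.

Our main result is the converse of Proposition 2.1.

**Theorem 2.2.** *Let $L$ and $b$ be arbitrary. A likelihood $P$ is consistent if and only if $P=R$ for some scalar $b$-compatible martingale model. In that case there is a countable set $L_0\subset\{t:b(t)<\infty\}$ such that $P_T=Q_T$ for every hierarchy with no node level in $L_0$.*

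The exceptional set cannot be restricted further. Given any countable set of levels with finite branching, take an independent copy of Example 3 at each of them. The resulting likelihood on $[-1,1]^{\mathbb N}$ differs from every $Q$ at all of those levels.

For the nCRP, the theorem takes the following form.

**Corollary 2.3.** *Let $L=\{0,1,\dots\}$ and $b\equiv\infty$. Every consistent likelihood is generated by parameters $\theta_v\in[0,1]$ on the infinite tree and fixed kernels $G,H$ such that*
$$\theta_v\mid\theta_{p(v)}\sim G(\theta_{p(v)}),\qquad \mathbb E[\theta_v\mid\theta_{p(v)}]=\theta_{p(v)},$$
*and a datum with path $v_0,v_1,\dots$ is drawn from $H(\lim_n\theta_{v_n})$.*

*Proof.* Here $L_0$ is empty. Taking $D=L^*$ in Appendix B makes the value of the martingale determine its index, so the kernels $G_{n,n+1}$ combine into a single kernel. □

A completely exchangeable model has a consistent likelihood. Corollary 2.3 therefore gives the universality theorem of Steinhardt and Ghahramani under a weaker hypothesis, with their parameter space equal to $[0,1]$ and their function $f$ equal to the identity.

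Consistent likelihoods for data at internal nodes, as in tree-structured stick breaking, reduce to this case. Let each path report a fresh observation from every node on it, and apply the corollary to $\mathbb X^{\mathbb N}$. A datum at $v$ is then the report of a path that leaves $v$ through an otherwise unused child.

## 3 Depth as a Substitute for Width

When the levels are discrete, all of them may be exceptional. We now show that most of them are only slightly so. In this section and the next, $L$ and $b$ are Borel.

Let $T$ have a fixed shape with $n\ge2$ leaves and random levels. With $1/\infty=0$, define
$$\alpha=\max_c\ \mathbb E\left[\sup_{t\in L}\frac{\mathbb P(t_{p(c)}=t\mid T_c)}{b(t)-1}\right],$$
where $c$ ranges over the nonroot nodes. Thus $\alpha$ is small if nodes can be wide or if their levels are spread out.

**Proposition 3.1.** *Let $P$ be consistent, and let $Q$ be given by Theorem 2.2. For $g=\prod_i g_i(X_i)$ with $|g_i|\le1$,*
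$$\mathbb E\,|P_T(g)-Q_T(g)|\le\alpha\sum_v\binom{k_v}{2}.\tag{2}$$
*If $\mathbb X$ has $q$ elements, then*
$$\mathbb E\,d_{\rm TV}(P_T,Q_T)\le\alpha\,n(n-1)\log q.\tag{3}$$

The proof spends a fixed budget of variance or entropy across the levels. This device is familiar from correlation rounding (Montanari, 2008; Raghavendra and Tan, 2012) and from entropy proofs of finite de Finetti theorems (Gavalakis and Kontoyiannis, 2021). To obtain bounds linear in $\alpha$, we need the error at a single node to be quadratic in the spread of the urn.

**Lemma 3.2.** *Let $2\le k\le b<\infty$. For each $l\le k$, let $\mu^l_1,\dots,\mu^l_b$ lie in the unit ball of a finite-dimensional $\ell^1$ space, with mean $\bar\mu^l$. Let $\pi$ be a uniform permutation of $\{1,\dots,b\}$, and put $\rho_l^2=\mathbb E\|\mu^l_{\pi(1)}-\mu^l_{\pi(2)}\|^2$. Then*
$$\Big\|\mathbb E\bigotimes_{l}\mu^l_{\pi(l)}-\bigotimes_l\bar\mu^l\Big\|\le\frac{k-1}{4b}\sum_l\rho_l^2.$$

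*Proof.* Let $A_m=\mathbb E\bigotimes_{l\le m}\mu^l_{\pi(l)}$. Substitute $\bar\mu^m=b^{-1}\sum_{l\le b}\mu^m_{\pi(l)}$ into $A_{m-1}\otimes\bar\mu^m$. Each term with $l\ge m$ contributes $A_m/b$, so
$$A_m-A_{m-1}\otimes\bar\mu^m=\frac1b\sum_{l<m}\mathbb E\Big[\bigotimes_{i<m}\mu^i_{\pi(i)}\otimes\big(\mu^m_{\pi(m)}-\mu^m_{\pi(l)}\big)\Big].$$
In the $l$th term, exchange $\pi(l)$ and $\pi(m)$ and average the two expressions. This replaces the $l$th factor by $\frac12(\mu^l_{\pi(l)}-\mu^l_{\pi(m)})$. By Cauchy–Schwarz, the norm of the difference is at most $(2b)^{-1}\sum_{l<m}\rho_l\rho_m$. Now sum over $m$ and use $2\rho_l\rho_m\le\rho_l^2+\rho_m^2$. □

*Proof of Proposition 3.1.* We prove both bounds together. For (3), take $g_i(x)=\delta_x\in\ell^1(\mathbb X)$ and read the products in (1) as tensor products. Then $w_v$ is the conditional law of the data below $v$. In both cases all messages have norm at most 1.

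Fix $T$. Let $w_v,u_c$ be the messages for $P=R$, and let $\tilde w_v$ be those for $Q$. With $t=t_v$, put
$$e_v=\mathbb E\|w_v(\theta_t)-\tilde w_v(\theta_t)\|,\qquad \delta_v=\mathbb E\Big\|w_v(\theta_t)-\bigotimes_cG_{t,t^+}u_c(\theta_t)\Big\|.$$
Replacing one factor at a time gives $e_v\le\delta_v+\sum_c e_c$, and $e_i=0$ at leaves. Thus $\|P_T(g)-Q_T(g)\|\le\sum_v\delta_v$. If $b(t_v)=\infty$, then $\delta_v=0$.

The martingale $W^c_r=\mathbb E[w_c(\theta_{t_c})\mid\mathcal F_r]$ depends on $T$ only through $T_c$. At $t=t_{p(c)}$ we have $W^c_{t^+}=u_c(\theta_{t^+})$, and $W^c_t=G_{t,t^+}u_c(\theta_t)$. We apply Lemma 3.2 to the values of the $u_c$ on the urn.

For (2), put $\Delta_c(t)=\mathbb E(W^c_{t^+}-W^c_t)^2$. Orthogonality gives $\sum_t\Delta_c(t)\le1$, and $\mathbb E\rho_c^2=\frac{2b}{b-1}\Delta_c(t)$.

For (3), let $h$ denote entropy and put
$$\Delta_c(t)=\mathbb E\,\mathrm{KL}(W^c_{t^+}\,\|\,W^c_t)=\mathbb E\,h(W^c_t)-\mathbb E\,h(W^c_{t^+}).$$
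Since $\mathbb E\,h(W^c_r)$ is nonincreasing in $r$, we have $\sum_t\Delta_c(t)\le n_c\log q$, where $n_c$ counts the leaves of $T_c$. The triangle inequality and Pinsker's inequality give $\mathbb E\rho_c^2\le8\Delta_c(t)$.

Lemma 3.2 therefore yields
$$\delta_v\le C(k_v-1)\sum_c\frac{\Delta_c(t_v)}{b(t_v)-1},$$
with $C=1/2$ in the first case and $C=2$ in the second. Now let $T$ be random and condition on $T_c$. By the definition of $\alpha$, the expectation of the term for $c$ is at most $\alpha$ in the first case and $\alpha n_c\log q$ in the second. This gives (2). For (3), use $\sum_c n_c\le n$, the identity $\sum_v(k_v-1)=n-1$, and the fact that $d_{\rm TV}$ is half the $\ell^1$ distance. □

**Corollary 3.3.** *Let $L=\{1,\dots,d\}$ with $d>n$, let $b$ be constant, and let $|\mathbb X|=q$. If the levels of $T$ are uniform among all increasing assignments, then*
$$\mathbb E\,d_{\rm TV}(P_T,Q_T)\le\frac{n^3\log q}{(d-n)(b-1)}.$$

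*Proof.* Suppose there are $m\le n-1$ internal nodes, and fix $v=p(c)$. Let $K$ count the increasing assignments, and let $K'$ count those on the internal nodes other than $v$. Forgetting $t_v$ shows that $\mathbb E\sup_t\mathbb P(t_v=t\mid T_c)\le K'/K$.

Write $K=\sum_j s_j\binom dj$ and $K'=\sum_{j<m}s'_j\binom dj$, where $s_j$ and $s_j'$ count the assignments onto $\{1,\dots,j\}$. Giving $v$ a new rank immediately after its parent, or first if $v$ is the root, shows that $s'_j\le s_{j+1}$. Since $\binom dj/\binom d{j+1}=(j+1)/(d-j)$, we get $K'/K\le m/(d-m+1)$. Now apply (3). □

The dependence on $d$, $b$ and $q$ is optimal. Let $b$ be even, and let two leaves split at a uniform level, so that $\alpha=1/(d(b-1))$. In Example 3 with $a_j=\pm1$, every $Q$ misses $\mathbb E[X_1X_2]$ by at least $1/(b-1)$ at level $t$. Thus (2) is attained.

Next take independent copies of this example at $m\le d$ different levels, so that $q=2^m$. At each of these levels, the corresponding signs disagree with probability $\frac12+\frac1{2(b-1)}$. Under any $Q$ they disagree with probability at most $\frac12$. The expected total variation is therefore at least $m\alpha/2$, which is within a factor $4\log2$ of (3). We do not claim that the dependence on $n$ is optimal.

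## 4 Application to Coalescents and Diffusion Trees

A Bayesian model supplies a joint law of trees and data. This determines $P_T$ only for almost every $T$, whereas Theorem 2.2 uses every $T$. We now remove that obstacle.

An **exchangeable model** consists of data $X_1,X_2,\dots$ and random hierarchies $T_n$ on $[n]=\{1,\dots,n\}$, such that $T_{n+1}|[n]=T_n$ and the law of $(T_n,X_1,\dots,X_n)$ is invariant under relabelling. We call it **neutral** if $(X_1,\dots,X_n)$ is independent of $T_m$ given $T_n$, for all $m>n$.

Let $\nu$ be a probability measure on $L$. For each labelled shape on $[n]$, give the levels of its internal nodes the product measure, restricted to the assignments that form a hierarchy. Let $\lambda_n$ be the sum of these measures over shapes. A prior is **$\nu$-regular** if, for every $n$, the law of $T_n$ has the same null sets as $\lambda_n$.

The following priors have positive densities with respect to $\lambda_n$, and so are regular.

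| Prior | $L$ | $b$ | $\nu$ equivalent to |
|---|---|---|---|
| nCRP | $\{0,1,\dots\}$ | $\infty$ | counting measure |
| Kingman's coalescent | $(-\infty,0)$ | 2 | Lebesgue measure |
| Dirichlet diffusion tree, positive divergence rate | $(0,1)$ | 2 | Lebesgue measure |
| Pitman–Yor diffusion tree (Knowles and Ghahramani, 2011), positive rate and parameters | $(0,1)$ | $\infty$ | Lebesgue measure |

**Theorem 4.1.** *Fix a $\nu$-regular prior.*

*(a) Suppose $b(t)=\infty$ at every atom of $\nu$. An exchangeable model with this prior is neutral if and only if there is a scalar martingale model, on a set of levels of full $\nu$-measure, such that $(X_1,\dots,X_n)\mid T_n\sim Q_{T_n}$ for all $n$.*

*(b) If $b(t)<\infty$ at some atom, then some neutral exchangeable model with this prior has no such representation.*

Part (a) applies to all four priors in the table. Its proof requires a version of the likelihood that is consistent everywhere.

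**Lemma 4.2.** *For a neutral exchangeable model with a $\nu$-regular prior, there are a Borel set $L'\subset L$ of full measure and a consistent likelihood $\tilde P$ on $L'$ such that $(X_1,\dots,X_n)\mid T_n\sim\tilde P_{T_n}$ for all $n$.*

*Proof.* Let $P_T$ be a regular conditional law of the data. For an injection $\iota:[n]\to[m]$, write $\iota^*$ for restriction followed by relabelling. Exchangeability, neutrality and regularity give
$$\iota^*P_T=P_{\iota^*T}\quad\text{for $\lambda_m$-almost every }T.\tag{4}$$

Partition $L$ into cells according to the value of $b$ and the dyadic interval of length $2^{-N}$. Let $L'$ consist of the points whose cells have positive measure for every $N$. There are countably many cells, so $\nu(L')=1$.

For $T$ with levels in $L'$, form $T^N$ by resampling each level independently from $\nu$ conditioned on its cell. For all large $N$, this is a hierarchy of the same shape, and its law is absolutely continuous with respect to $\lambda_m$. Moreover, $\iota^*(T^N)$ has the law of $(\iota^*T)^N$. By (4), the averages $P^N_T=\mathbb E\,P_{T^N}$ satisfy $\iota^*P^N_T=P^N_{\iota^*T}$ for all large $N$.

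Their one-leaf marginals all equal the law of $X_1$, so they are tight. Let $\tilde P_T$ be their weak limit along one fixed free ultrafilter. Taking marginals is weakly continuous, so $\tilde P$ is consistent.

Finally, fix a shape and a bounded continuous function $g$. Extend $P_T(g)$ by zero to the level assignments that are not hierarchies. For large $N$, the number $P^N_T(g)$ is the average of this function over the product cell containing $T$. By martingale convergence, it tends to $P_T(g)$ almost everywhere. Countably many $g$ determine a law, so $\tilde P_T=P_T$ almost everywhere. □

*Proof of Theorem 4.1.* Given a neutral model, apply Theorem 2.2 to $\tilde P$. Under the hypothesis of (a), the countable set $L_0$ contains no atom of $\nu$. By regularity, $T_n$ almost surely avoids it, so $\tilde P_{T_n}=Q_{T_n}$. Conversely, consistency of $Q$ implies neutrality.

For (b), combine the prior with the likelihood of Example 3 at the atom. Two leaves split there with positive probability. □

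## 5 Conclusion

Consistency of a likelihood on trees is equivalent to the presence of a latent Markov martingale. On the standard priors, both discrete and continuous, it also forces the branches to be conditionally independent. In particular, the need for an underlying continuous-time process on a coalescent or diffusion tree is a consequence of consistency.

The representation is not unique, and the reduction to one coordinate produces kernels that are only measurable. Finding conditions under which the kernels can be chosen smooth enough for inference remains open.

## A Converse to Proposition 2.1

**Proposition A.1.** *Every consistent likelihood $P$ equals $R$ for a $b$-compatible martingale model with values in $[0,1]^{\mathbb N}$.*

The plan is to place all hierarchies inside one symmetric space and to construct a filtration from its symmetries. We then extract countably many conditional expectations that contain every message in (1).

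The space is a standard homogeneous ultrametric space (Delhommé et al., 2008). Projections onto vectors fixed by stabilizers also underlie Neretin's (2022) classification of unitary representations for countable $L$ and $b\equiv\infty$. Using countably many bounded conditional expectations as the parameter follows Steinhardt and Ghahramani, and closing under repeated conditioning follows Hoover and Keisler (1984).

**The space.** Let $A_t=\mathbb Z/b(t)\mathbb Z$, or $A_t=\mathbb Z$ if $b(t)=\infty$. Let $U=\bigoplus_{t\in L}A_t$ be the group of finitely supported sequences. For $x\ne y$, let $x\wedge y$ be the least level at which they differ.

Every finite nonempty subset of $U$ spans a hierarchy: split it at the first coordinate where its elements disagree, and recurse. By consistency and Kolmogorov's theorem, there is a process $(X_x)_{x\in U}$ on $\mathbb X^U$ whose finite marginals are the corresponding $P_T$.

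Let $\Gamma$ be the group of bijections of $U$ that preserve $\wedge$. It acts on random variables by replacing each $X_x$ with $X_{\gamma x}$. This action is unitary on $L^2$, and commutes with products and with composition by Borel functions.

**The filtration.** For $r\in L^*$, let
$$B_r=\{x:x(t)=0\text{ for all }t\in L\text{ with }t<r\}.$$
Two distinct points lie in the same coset of $B_r$ exactly when $x\wedge y\ge r$, so $\Gamma$ permutes these cosets. The subgroups
$$\Gamma_r=\{\gamma:\gamma B_r=B_r\}=\{\gamma:\gamma0\in B_r\}$$
therefore decrease with $r$.

Let $\mathcal I_r$ be the $\sigma$-field of events whose indicators are fixed in $L^2$ by $\Gamma_r$. These increase with $r$. Put $\mathcal I_\infty=\bigvee_r\mathcal I_r$ and $\Pi_r=\mathbb E[\,\cdot\mid\mathcal I_r]$.

For $r\in L^*$, the operator $\Pi_r$ projects onto the $\Gamma_r$-fixed vectors, and $\Pi_r\gamma=\Pi_r$ for $\gamma\in\Gamma_r$. Moreover, $\Pi_rF$ is the unique fixed vector in the closed convex hull of the orbit $\Gamma_rF$ (Alaoglu and Birkhoff, 1940). Indeed, the element of least norm in the hull is fixed, and $\Pi_r$ is constant on the hull.

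**Lemma A.2.** *Fix $t\in L$, and let $\tau_j\in\Gamma_t$ add $j\in A_t$ to coordinate $t$. Let $j_1,\dots,j_k$ be distinct, and let $Y_1,\dots,Y_k$ be bounded and $\mathcal I_{t^+}$-measurable.*

*(a) If $b(t)<\infty$, then $\Pi_t\prod_l\tau_{j_l}Y_l$ is the average of $\prod_l\tau_{i_l}Y_l$ over all tuples of distinct $i_l\in A_t$.*

*(b) If $b(t)=\infty$, then $\Pi_t\prod_l\tau_{j_l}Y_l=\prod_l\Pi_tY_l$.*

*(c) If $F_1,\dots,F_k$ are bounded measurable functions of $(X_x)_{x\in B_{t^+}}$, then*
$$\Pi_t\prod_l\tau_{j_l}F_l=\Pi_t\prod_l\tau_{j_l}\Pi_{t^+}F_l.$$

*Proof.* The sets $C_j=\tau_jB_{t^+}$ partition $B_t$. Each $\gamma\in\Gamma_t$ induces a permutation $\pi$ of them. Every permutation arises, since we may apply it to coordinate $t$. As $\tau_{\pi(j)}^{-1}\gamma\tau_j\in\Gamma_{t^+}$, every $Y\in L^2(\mathcal I_{t^+})$ satisfies
$$\gamma\tau_jY=\tau_{\pi(j)}Y.\tag{5}$$
The average in (a) is thus fixed and lies in the convex hull of the orbit. This proves (a).

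For (b), let $Y_S$ be the average of $\tau_jY$ over a finite set $S$. By (5), the inner product $\langle\tau_iY,\tau_jY\rangle$ is the same for all $i\ne j$. Hence
$$\|Y_S-Y_{S'}\|_2^2\le2\|Y\|_2^2\big(|S|^{-1}+|S'|^{-1}\big).$$
So $Y_S$ has a limit as $|S|\to\infty$, independent of the sets chosen. By (5) the limit is fixed, and therefore equals $\Pi_tY$. The left side of (b) is the same for all distinct tuples. Average it over $S_1\times\dots\times S_k$, with the $S_l$ disjoint, and let their sizes grow. The result is $\Pi_t\prod_l\Pi_tY_l=\prod_l\Pi_tY_l$.

For (c), take $\gamma_1,\dots,\gamma_k\in\Gamma_{t^+}$. Let $\gamma$ act as $\tau_{j_l}\gamma_l\tau_{j_l}^{-1}$ on $C_{j_l}$ and as the identity elsewhere. For $y\notin C_j$, the value $x\wedge y$ is the same for all $x\in C_j$, so $\gamma\in\Gamma_t$. Consequently
$$\Pi_t\prod_l\tau_{j_l}F_l=\Pi_t\prod_l\tau_{j_l}\gamma_lF_l.$$
Take convex combinations separately in each $\gamma_l$, converging in $L^2$ to $\Pi_{t^+}F_l$. The factors are uniformly bounded, so their products converge in $L^2$ as well. □

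*Proof of Proposition A.1.* We first find a countable family of statistics. For $F\in L^2$ and $r<s$,
$$\|\Pi_sF-\Pi_rF\|_2^2=\|\Pi_sF\|_2^2-\|\Pi_rF\|_2^2.$$
Thus $\{\Pi_rF:r\in L^*\}$ is homeomorphic to a subset of $\mathbb R$, and is separable.

Work modulo null sets. Put $\mathcal A_0=\sigma(X_0)$, where $0$ is the zero of $U$. Let $\mathcal A_{m+1}$ be generated by $\mathcal A_m$ and all $\Pi_rF$ with $F\in L^2(\mathcal A_m)$ and $r\in L^*$. It suffices to use a countable dense set of $F$, and countably many $r$ for each. By induction, every $\mathcal A_m$ is countably generated. For $\mathcal A=\bigvee_m\mathcal A_m$, the space $L^2(\mathcal A)$ is therefore separable and invariant under every $\Pi_r$.

Choose $Z_1,Z_2,\dots$ dense among its $[0,1]$-valued elements, and define
$$\theta_r=(\Pi_rZ_1,\Pi_rZ_2,\dots),\qquad r\le\infty.$$
This is an $\mathcal A$-measurable martingale, and $\theta_\infty$ is its limit by Lévy's upward theorem. By density, $\Pi_rF$ is a function of $\theta_r$ for every $F\in L^2(\mathcal A)$. Let $H$ be the conditional law of $X_0$ given $\theta_\infty$. It follows that, for bounded measurable $u,g$ and $r<s\le\infty$,
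$$\Pi_ru(\theta_s)=G_{r,s}u(\theta_r),\qquad \Pi_\infty g(X_0)=Hg(\theta_\infty).\tag{6}$$
In particular, $\theta$ is Markov.

If $b(t)<\infty$, apply Lemma A.2(a) with $k=1$ to $u(\theta_{t^+})$, for a countable determining family of $u$. This gives
$$G_{t,t^+}(\theta_t)=\frac1{b(t)}\sum_{j\in A_t}\delta_{\tau_j\theta_{t^+}}\quad\text{almost surely}.\tag{7}$$
So the model is $b$-compatible.

Now fix a hierarchy $T$ and bounded test functions $g_i$. At a leaf, put $F_i=g_i(X_0)$. At a node $v$ with children $c_1,\dots,c_k$, put $F_v=\prod_l\tau_{l-1}F_{c_l}$, using the translations at level $t_v$. Inductively, $F_v=\prod_i g_i(X_{x_i})$ for points $x_i\in B_{t_v}$ that span a copy of $T_v$.

We claim that $\Pi_{t_v}F_v=w_v(\theta_{t_v})$, where $w_v$ is the message (1) for $R$. At leaves this is (6). At an internal node of level $t$, the inductive hypothesis and (6) give $\Pi_{t^+}F_c=u_c(\theta_{t^+})$ for each child. By Lemma A.2(c),
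$$\Pi_tF_v=\Pi_t\prod_l u_{c_l}(\tau_{l-1}\theta_{t^+}).$$
If $b(t)=\infty$, Lemma A.2(b) identifies this with $\prod_cG_{t,t^+}u_c(\theta_t)$. Otherwise, Lemma A.2(a) and (7) identify it with the expectation under sampling without replacement. In both cases it is $w_v(\theta_t)$, which proves the claim.

Taking expectations at the root gives $P_T(g)=R_T(g)$. Product test functions determine a law, so $P=R$. □

## B Reduction to One Dimension

**Lemma B.1.** *For every $b$-compatible martingale model, there is a scalar $b$-compatible model with the same $R$ and the same $Q$.*

*Proof.* We record the parameters at countably many indices in the digits of one real number.

Put $V(r)=\sum_m2^{-m}\mathbb E\,\theta_{r,m}^2$. For $s\le r$,
$$V(r)-V(s)=\sum_m2^{-m}\mathbb E(\theta_{r,m}-\theta_{s,m})^2.$$
For each rational $a$, choose a countable coinitial subset of $\{r\in L^*:V(r)>a\}$. This is possible because $L\subset\mathbb R$. Let $D\subset L^*$ be any countable set that contains these subsets and satisfies $t\in D\Leftrightarrow t^+\in D$. Then every $\theta_r$, including $\theta_\infty$, is a coordinatewise $L^2$ limit of variables $\theta_s$ with $s\in D$ and $s\le r$.

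Partition the positive integers into infinite blocks $K_s$, for $s\in D$. Using independent auxiliary randomness for each $s$, define digits $z_i\in\{-1,0,1\}$ on $K_s$ as follows.

1. Suppose $s=t^+$ and $b(t)<\infty$. List the urn as $y_1,\dots,y_{b(t)}$, and choose $J$ uniformly among the indices with $y_J=\theta_{t^+}$. Among the first $b(t)$ positions of $K_s$, put $+1$ in position $J$ and $-1$ in the cyclically next position. All other digits in the block are zero.
2. Otherwise, encode $\theta_s$ by a Borel injection into the sequences in $\{-1,1\}^{K_s}$ that begin with $+1$. Multiply the whole block by a fair sign.

Let $\mathcal G_r$ be generated by the parameters and auxiliary variables with index at most $r$. The process $\theta$ remains Markov in this filtration. In case 1, $J$ is uniform given $\mathcal G_t$. In both cases, therefore, the digits in $K_s$ have conditional mean zero given $\mathcal G_r$, for every $r<s$. Hence
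$$M_r=\frac12+\sum_{s\in D,\ s\le r}\ \sum_{i\in K_s}z_i4^{-i}$$
is a martingale with values in $[1/6,5/6]$. Its limit $M_\infty$ is the sum over all of $D$.

Such an expansion determines its digits. A first discrepancy at position $i$ contributes at least $4^{-i}$, while all later positions contribute at most $\frac23 4^{-i}$. So $M_r$ determines its own past, and $M$ is Markov.

The value $M_r$ also determines $\theta_s$ for every $s\in D$ with $s\le r$. In case 2 this is immediate. In case 1 we read $\theta_t$ from $K_t$ and then $J$ from $K_{t^+}$. By the choice of $D$, there are Borel maps $\varphi_r$ with $\theta_r=\varphi_r(M_r)$ almost surely, for all $r\le\infty$.

If $t\in D$ and $b(t)<\infty$, then $M_{t^+}$ is uniform on $b(t)$ values given $M_t$. If $t\notin D$, then $M_{t^+}=M_t$. Thus $M$ is $b$-compatible.

Finally, $\sigma(\theta_r)\subset\sigma(M_r)\subset\mathcal G_r$ modulo null sets. It follows that $\varphi_s$ maps the conditional law of $M_s$ given $M_r$ to $G_{r,s}(\varphi_r(M_r))$. An urn with a given number of balls is determined by its measure, so $\varphi_{t^+}$ maps the urn of $M$ to the urn of $\theta$, ball for ball. Applying these maps to all parameters in the generative process for $M$ therefore gives the generative process for $\theta$, under either sampling rule. The scalar model with output kernel $H\circ\varphi_\infty$ has the required laws. □

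*Proof of Theorem 2.2.* Proposition A.1 and Lemma B.1 give the representation of a consistent likelihood. Proposition 2.1 gives the reverse implication and the countable set $L_0$. □
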